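# Sharp initialization radii for max-affine regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) solves max-affine regression with sub-Gaussian, anti-concentrated covariates when it starts near the ground truth. We determine how near it must start, and how near any efficient algorithm must start. Let $k$ be the number of pieces, $\pi_{\min}$ the smallest cell probability, and $\zeta$ the anti-concentration exponent. Up to logarithmic factors, the worst-case basin of attraction of GD has relative radius $(\pi_{\min}^{1+1/\zeta}/k)^{1/(2\zeta)}$. This is the square root of the radius proved by Kim and Lee, and spurious local minima occur at this distance. A trimmed least squares step succeeds from the larger radius $(\pi_{\min}/k)^{1/(2\zeta)}$. Under the learning with errors assumption, no polynomial-time algorithm enlarges the latter radius by a factor $k^\epsilon$, even for balanced models with orthogonal slopes. As a consequence, the subspace estimation step of spectral initialization has no polynomial-time counterpart for this class of covariates.

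## 1 Introduction

In max-affine regression one observes $n$ independent copies $(x_i,y_i)$ of a pair that obeys
$$y=\max_{j\in[k]}\langle\xi,\beta_j^\star\rangle+z,\qquad \xi=[x;1]\in\mathbb R^{d+1},\quad\beta_j^\star=[\theta_j^\star;b_j^\star].$$
Here $k\ge2$, and the noise $z$ is centered, $\sigma$-sub-Gaussian and independent of $x$. The usual estimators attempt to minimize the nonconvex loss
$$\ell(\beta)=\frac1{2n}\sum_{i=1}^n\Big(y_i-\max_{j\in[k]}\langle\xi_i,\beta_j\rangle\Big)^2.$$
Alternating minimization (AM) [11] assigns each sample to its maximizing piece and refits every piece by least squares. Ghosh et al. [3, 4] proved that it converges locally. Kim and Lee [9] proved local convergence of GD and of mini-batch stochastic gradient descent (SGD).

These results require a very accurate initial estimate. For the balanced models in the experiments of [9], the permitted relative error is about $k^{-8}$. With Gaussian covariates, a spectral method followed by a search supplies such an estimate [4]. Kim and Lee ask whether that method extends to their more general covariates. In this paper, we determine how far their initialization requirement can be relaxed, first for their algorithms and then for all efficient algorithms.

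### 1.1 Main results

We use the covariate model of [9].

**Assumption 1.1 (Sub-Gaussianity).** $\|\langle v,x\rangle\|_{\psi_2}\le\eta$ for every unit vector $v$.

**Assumption 1.2 (Anti-concentration).** $\mathbb P(|\langle v,x\rangle+b|\le t)\le(\gamma t^2)^\zeta$ for every unit vector $v$, every $b\in\mathbb R$ and every $t>0$.

Necessarily $\zeta\le1/2$. The case $\zeta=1/2$ means that the one-dimensional marginals have uniformly bounded densities.

Let $\mathcal C_j(\beta)$ be the cell on which piece $j$ attains the maximum, with ties going to the smallest index. The ground truth is assumed to satisfy
$$\mathbb P(x\in\mathcal C_j(\beta^\star))\ge\pi_{\min},\qquad\|\theta_j^\star-\theta_l^\star\|_2\ge\kappa\quad(j\ne l).\tag{1}$$
Write $\operatorname{dist}(\beta,\beta')=\max_j\|\beta_j-\beta_j'\|_2$. An initial estimate $\beta^0$ has *radius* $\rho$ if $\operatorname{dist}(\beta^0,\beta^\star)\le\kappa\rho$. Two radii govern the problem:
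$$\rho_1=\Big(\frac{\pi_{\min}^{1+1/\zeta}}{k}\Big)^{\frac1{2\zeta}},\qquad\rho_2=\Big(\frac{\pi_{\min}}{k}\Big)^{\frac1{2\zeta}}.$$
The radius in [9, Theorems 2.1 and 3.1] is $\rho_1^2$, up to a logarithmic factor.

**Theorem 1.3 (Informal).** *GD converges linearly from radius $\tilde\Omega(\rho_1)$. So does SGD with small steps and noiseless data. On some noiseless instances the loss has a spurious local minimum at radius $\rho_1$, however large $n$ is.*

**Theorem 1.4 (Informal).** *A polynomial-time estimator succeeds from radius $\tilde\Omega(\rho_2)$. If $\pi_{\min}=k^{-O(1)}$ and learning with errors (LWE) is hard, then for every $\epsilon>0$ no polynomial-time algorithm succeeds from radius $k^\epsilon\rho_2$.*

For $\pi_{\min}\asymp1/k$ and $\zeta=1/2$, the worst-case picture is as follows, ignoring logarithms.

| Initial radius | Outcome |
|---|---|
| below $k^{-8}$ | GD converges, by [9] |
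| below $k^{-4}$ | GD converges |
| from $k^{-4}$ to $k^{-2}$ | GD and AM can fail, and trimming succeeds |
| above $k^{-2+\epsilon}$ | recovery is LWE-hard |

The two lower bounds are the main contribution. The upper bounds show that their exponents in both $k$ and $\pi_{\min}$ are exact.

### 1.2 Related work

**Relation to local analyses:** Our convergence proof refines the decomposition used in [3, 9]. Later work treats sparse max-affine models with adaptive step sizes [7] and differences of max-affine functions [8]. The radius of order $\pi_{\min}^{3/4}/k^2$ stated in [8] requires an overlap condition between the cells of the two maxima, which a plain max-affine model does not meet. We know of no earlier matching lower bound on the radius. Discarding samples near a kink is familiar from truncated amplitude flow for phase retrieval [17].

**Relation to lattice-based hardness:** Minimizing $\ell$ is NP-hard for worst-case data [4], but this says nothing about random data under Assumptions 1.1 and 1.2. Klivans and Sherstov [10] and Tiegel [15] encode the parallel layers of lattice-based distributions by quadratic inequalities and linearize them, which shows that intersections of halfspaces are hard to learn. We borrow this quadratic lifting. Song, Zadik and Bruna [14] prove related hardness for periodic neurons with small noise. These reductions do not supply a warm start. Moreover, plain quadratic features do not satisfy our two assumptions with dimension-free constants. Our construction meets both requirements while losing only a factor $k^\epsilon$ in the radius.

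### 1.3 Organization and notation

Section 2 treats first-order methods, Section 3 treats general algorithms, and Section 4 discusses what remains open. The proofs are in the appendices.

Positive constants $C,c,C_1,\dots$ depend only on $(\eta,\gamma,\zeta)$ and may change between occurrences. We write $\|\cdot\|$ for the spectral norm and set
$$L=\log(k/\pi_{\min}),\qquad\Lambda=\Big\|\frac1n\sum_{i=1}^n\xi_i\xi_i^\top\Big\|,\qquad\lambda=\frac{c\,\pi_{\min}^{1+1/\zeta}}{L},$$
where the last constant comes from Lemma B.2. Throughout, $\delta\in(0,1/e)$. A distribution is *admissible* if it satisfies Assumptions 1.1 and 1.2 with $\eta$ and $\gamma^\zeta$ bounded by a fixed absolute constant.

## 2 Basin of attraction of first-order methods

GD with step size $\mu$ updates each block by
$$\beta_j^{t+1}=\beta_j^t-\frac\mu n\sum_{i:\,x_i\in\mathcal C_j(\beta^t)}\big(\langle\xi_i,\beta_j^t\rangle-y_i\big)\xi_i.$$
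SGD replaces the average over $[n]$ by an average over a batch drawn uniformly with replacement.

**Theorem 2.1.** *Suppose that Assumptions 1.1 and 1.2 hold, and fix $\beta^\star$ satisfying (1). Let*
$$\rho=c\rho_1L^{-1/2-1/\zeta},\qquad\varepsilon_n=\frac{C\sigma}{\lambda}\sqrt{\frac{kd\log n+\log(1/\delta)}{n}}.$$
*Suppose that $\varepsilon_n\le\kappa\rho$ and $n\ge Ck\pi_{\min}^{-(1+1/\zeta)}L^2(d+\log(k/\delta))$. Then, with probability at least $1-\delta$, GD with any $\mu\le1/\Lambda$ and any $\beta^0$ of radius $\rho$ satisfies*
$$\operatorname{dist}(\beta^t,\beta^\star)\le(1-\mu\lambda/2)^t\operatorname{dist}(\beta^0,\beta^\star)+\varepsilon_n\qquad\text{for all }t.$$

**Corollary 2.2.** *Let $\sigma=0$, $\delta'\in(0,1)$ and $S=\max_i\|\xi_i\|_2^2$, and work on the event of Theorem 2.1. Run SGD with any batch size and $\mu\le c\lambda/(Sk\log k)$, from radius $\sqrt{\delta'}\rho/3$. With probability at least $1-\delta'$ over the batches,*
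$$\operatorname{dist}(\beta^t,\beta^\star)\le(1-\mu\lambda/2)^{t/2}\kappa\rho\qquad\text{for all }t.$$

*Proof of both statements.* See Appendix C. ∎

The next theorem shows that only logarithmic factors can be gained in this radius.

**Theorem 2.3.** *Let $\zeta\in(0,1/2]$, $k\ge3$ and $\pi_{\min}\le1/(4k)$. There are an admissible distribution on $\mathbb R^{2k}$ and a ground truth with orthonormal slopes and zero offsets, satisfying (1) with $\kappa=\sqrt2$, that have the following property. Given $n\ge C\pi_{\min}^{-(1+1/\zeta)}\log(k/\delta)$ noiseless observations, with probability at least $1-\delta$:*

*(a) From a deterministic $\beta^0$ with $\operatorname{dist}(\beta^0,\beta^\star)=\rho_1$, all iterates of AM, and of GD with $\mu\le2/\Lambda$, stay at distance at least $\rho_1/2$ from $\beta^\star$.*

*(b) The loss has a strict local minimizer $\bar\beta$ with $\rho_1/2\le\operatorname{dist}(\bar\beta,\beta^\star)\le\kappa\rho_1$.*

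*(c) SGD started at $\bar\beta$, with any batch size and $\mu\le c/k^2$, stays at distance at least $\rho_1/2$ from $\beta^\star$ for $T$ iterations, except with probability $Te^{-c/(\mu k)}$.*

*Proof.* See Appendix D. ∎

We compare these statements with [9].

- The noiseless sample size falls from $\tilde O(k^4\pi_{\min}^{-4(1+1/\zeta)}d)$ to $\tilde O(k\pi_{\min}^{-(1+1/\zeta)}d)$. Our event is uniform in $\beta^0$, whereas theirs is also uniform in $\beta^\star$.
- Our noise term contains $1/\lambda$, and theirs is stated without $\pi_{\min}$. The factor $1/\lambda$ is present in their proof until inequality (b) of Step 3, which we could not verify. We claim no improvement of this term.
- The gradient vanishes at $\bar\beta$, so blockwise step sizes and preconditioning do not remove the obstruction for GD.

## 3 Computational threshold for the initial radius

The spurious minimum is caused by a few misassigned samples near the cell boundaries. These can be discarded. Set
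$$\vartheta=\frac{\kappa\rho_2}{2^{1+1/(2\zeta)}\sqrt\gamma},\qquad\mathcal I_j=\{i:\langle\xi_i,\beta_j^0-\beta_l^0\rangle>\vartheta\ \text{ for all }l\ne j\},$$
and let $\hat\beta_j$ be the ordinary least squares fit on $\mathcal I_j$.

**Theorem 3.1.** *Suppose that Assumptions 1.1 and 1.2 and (1) hold. Let $\beta^0$ be independent of the data and have radius $c\rho_2/\sqrt{\log(nk/\delta)}$. If $n\ge C\pi_{\min}^{-2}(d+\log(k/\delta))$, then with probability at least $1-\delta$,*
$$\operatorname{dist}(\hat\beta,\beta^\star)\le C\sigma\sqrt{\frac{d+\log(k/\delta)}{n\lambda}}.$$

*Proof.* See Appendix E. ∎

Our converse rests on the following form of the LWE assumption. A sample with secret $s$ and error law $\chi$ is a pair $(a,\langle a,s\rangle+e\bmod q)$, where $a$ is uniform on $\mathbb Z_q^N$ and $e\sim\chi$ is independent of $a$.

**Assumption 3.2 (LWE).** For no polynomially bounded sequence of primes $q\ge N^2$ does a randomized polynomial-time algorithm find $s$ from independent samples with probability at least $1/2$, for every nonzero $s\in\{-N,\dots,N\}^N$ and every $\chi$ supported on $\{-N,\dots,N\}$.

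This assumption holds unless the lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time. Indeed, Regev [13] reduces these problems to LWE with rounded Gaussian errors of width $3\sqrt N$. The entries of the secret may be drawn from the error law [1, Lemma 2]. Such entries exceed $N$ in magnitude with probability $e^{-\Omega(N)}$.

**Theorem 3.3.** *Suppose that Assumption 3.2 holds. Fix rationals $\zeta\in(0,1/2]$, $a_1\ge1$, $a_2\ge0$ and $\epsilon>0$. Consider the instances in which:*

- *the covariate distribution is admissible and $d\le k^2$;*
- *the slopes are pairwise orthogonal with norms in $[1,2]$, and the offsets are zero;*
- *(1) holds with $\pi_{\min}=k^{-a_1}/4$ and $\kappa=1$;*
- *the noise is Gaussian with standard deviation $\sigma=k^{-a_2}$;*
- *a deterministic initial estimate of radius $k^\epsilon\rho_2$ is given.*

*No algorithm with time and sample size polynomial in $k$ returns, on every such instance and with probability at least $2/3$, an estimate within distance $\rho_2$ of $\beta^\star$ up to relabeling.*

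**Corollary 3.4.** *In the same setting, no polynomial-time algorithm estimates the orthogonal projector onto $\operatorname{span}\{\theta_j^\star\}$ within $\rho_2$ in spectral norm with probability at least $2/3$.*

*Proof of both statements.* See Appendix F. ∎

The Gaussian initializer of [4] first estimates this span by an eigendecomposition and then searches inside it. Corollary 3.4 answers the question of Kim and Lee negatively for the first step. Under Assumptions 1.1 and 1.2 alone, no efficient method estimates the span to arbitrary inverse-polynomial accuracy.

## 4 Discussion

The radius of [9] can be enlarged to its square root for GD and no further, up to logarithms. Efficient algorithms reach $\rho_2$ and, under LWE, no polynomial factor beyond it.

Both lower bounds concern the worst case over the covariate class, and the sharp radii for Gaussian covariates may be larger. Theorem 3.3 uses positive noise and a covariate law that is unknown to the algorithm. It does not exclude running times of the form $f(k)\operatorname{poly}(d)$. It also remains open whether SGD with large steps converges efficiently from radii between $\rho_1$ and $\rho_2$.

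## A Tools

In the appendices we abbreviate $\pi=\pi_{\min}$.

**Lemma A.1** ([2]). *If $U$ is uniform on $[-1,1]^p$, then $\langle v,U\rangle$ has density at most $1/\|v\|_2$.*

**Lemma A.2** ([16, Theorem 8.3.23] and McDiarmid's inequality). *Over a class of sets of VC dimension $p$, empirical and true probabilities differ by at most $C\sqrt{(p+\log(1/\delta))/n}$, with probability at least $1-\delta$.*

**Lemma A.3** ([6]). *Let $z$ have independent centered $\sigma$-sub-Gaussian entries, and let $M$ be a fixed matrix of rank at most $p$. Then $\|Mz\|_2\le C\sigma\|M\|\sqrt{p+\log(1/\delta)}$ with probability at least $1-\delta$.*

**Lemma A.4** ([12, Section 2]). *For $p\ge2$, let $\|h\|_{(p)}=(\sum_j\|h_j\|_2^p)^{1/p}$. If $h$ is fixed and $u$ is a centered random vector, then*
$$\mathbb E\|h+u\|_{(p)}^2\le\|h\|_{(p)}^2+(p-1)\mathbb E\|u\|_{(p)}^2.$$

The last inequality is the 2-smoothness of $L_p$, into which this norm embeds isometrically.

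## B Supporting lemmas

**Lemma B.1.** *Let $d+\log(1/\delta)\le n_0\le n$. With probability at least $1-\delta$, every $I\subset[n]$ with $|I|\le n_0$ satisfies*
$$\Big\|\sum_{i\in I}\xi_i\xi_i^\top\Big\|\le C_1n_0\log(en/n_0).$$
*In particular, taking $n_0=n$ gives $\Lambda\le C_1$.*

*Proof.* For a unit vector $v$ and $K=\eta+2$, we have $\mathbb E\exp(\langle\xi,v\rangle^2/K^2)\le2$. So for $|I|=n_0$, the sum $\sum_{i\in I}\langle\xi_i,v\rangle^2$ exceeds $K^2u$ with probability at most $2^{n_0}e^{-u}$. Take a union bound over at most $(en/n_0)^{n_0}$ sets and over a $1/4$-net of size $9^{d+1}$. ∎

**Lemma B.2.** *If $n\ge C\pi^{-2}(d+\log(1/\delta))$, then with probability at least $1-\delta$, every $I$ with $|I|\ge\pi n/4$ satisfies $\frac1n\sum_{i\in I}\xi_i\xi_i^\top\succeq\lambda\,\mathrm{Id}$.*

*Proof.* Let $v=[u;b]$ be a unit vector and let $t=c\pi^{1/(2\zeta)}/\sqrt L\le1/4$. We claim that $\mathbb P(|\langle\xi,v\rangle|\le t)\le\pi/16$.

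If $\|u\|_2\le c_1/\sqrt L$ for a small $c_1$, then $|b|\ge1/2$. The event then forces $|\langle u,x\rangle|\ge1/4$, and Assumption 1.1 gives the claim. Otherwise, Assumption 1.2 bounds the probability by $(\gamma c^2/c_1^2)^\zeta\pi$, which gives the claim for small $c$.

Slabs have VC dimension $O(d)$. By Lemma A.2, simultaneously for all $v$, at most $\pi n/8$ samples satisfy $|\langle\xi_i,v\rangle|\le t$. The lemma follows with $\lambda=\pi t^2/8$. ∎

## C Proofs of Theorem 2.1 and Corollary 2.2

Set
$$\alpha=\frac{c_1\lambda}{kL},\qquad n_0=\lceil\alpha n\rceil,\qquad B=C_1\log(e/\alpha),\qquad\omega=\frac{2Bn_0}{n}.$$
The sample size condition gives $\alpha n\ge C(d+\log(k/\delta))$. For small $c_1$, we have $2k\omega\le\lambda/6$ and $2kn_0\le\pi n/4$. The choice of $\rho$ gives $(4\gamma B\rho^2)^\zeta\le\alpha/2$.

**Step 1: events.** We work on the events of Lemma B.2 and of Lemma B.1, the latter for both $n_0$ and $n$. By Assumption 1.2 and Chernoff's bound, we may also assume the following.

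- Each true cell contains at least $\pi n/2$ samples.
- For $j\ne l$, the slab $|\langle\xi,\beta_j^\star-\beta_l^\star\rangle|\le2\sqrt B\kappa\rho$ contains at most $n_0$ samples.

By Sauer's lemma, the sets $I_j(\beta)=\{i:x_i\in\mathcal C_j(\beta)\}$ take at most $(n+1)^{k(d+1)}$ values. Conditionally on the covariates, Lemma A.3 and a union bound give
$$\Big\|\frac1n\sum_{i\in I_j(\beta)}z_i\xi_i\Big\|_2\le\frac{\lambda\varepsilon_n}{2}\qquad\text{for all }\beta\text{ and }j.$$
After adjusting constants, these events hold together with probability at least $1-\delta$.

**Step 2: misassigned samples.** Let $h=\beta-\beta^\star$ and $D=\max_j\|h_j\|_2\le\kappa\rho$. For $j\ne l$ and $i\in M_{jl}:=I_j(\beta)\cap I_l(\beta^\star)$,
$$0\le\langle\xi_i,\beta_l^\star-\beta_j^\star\rangle\le\langle\xi_i,h_j-h_l\rangle.\tag{2}$$
By Lemma B.1, fewer than $n_0$ indices satisfy $\langle\xi_i,h_j-h_l\rangle^2>B\|h_j-h_l\|_2^2$. Every other index of $M_{jl}$ lies in the slab of Step 1. Hence $|M_{jl}|\le2n_0$, and $\|\frac1n\sum_{i\in M_{jl}}\xi_i\xi_i^\top\|\le\omega$. By (2) and Cauchy–Schwarz,
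$$\Big\|\frac1n\sum_{i\in M_{jl}}\langle\xi_i,\beta_j^\star-\beta_l^\star\rangle\xi_i\Big\|_2\le\omega\|h_j-h_l\|_2\le2\omega D.$$
Also, $|I_j(\beta)|\ge\pi n/2-2kn_0\ge\pi n/4$. Thus $A_j=\frac1n\sum_{i\in I_j(\beta)}\xi_i\xi_i^\top$ has its spectrum in $[\lambda,\Lambda]$.

**Step 3: contraction.** The $j$th block of the gradient equals
$$A_jh_j+\frac1n\sum_{l\ne j}\sum_{i\in M_{jl}}\langle\xi_i,\beta_j^\star-\beta_l^\star\rangle\xi_i-\frac1n\sum_{i\in I_j(\beta)}z_i\xi_i.$$
The error $h^+$ after one GD step therefore obeys
$$\|h_j^+\|_2\le(1-\mu\lambda)\|h_j\|_2+\mu\lambda D/6+\mu\lambda\varepsilon_n/2.\tag{3}$$
So $D^+\le(1-\mu\lambda/2)D+\mu\lambda\varepsilon_n/2\le\kappa\rho$, and induction proves the theorem. ∎

**Proof of Corollary 2.2.** Let $p=2\vee\log k$ and $V=\|h\|_{(p)}^2$, so that $D^2\le V\le e^2D^2$. While $D\le\kappa\rho$, (3) shows that a GD step multiplies $V$ by at most $(1-\mu\lambda/2)^2$.

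An SGD step differs from a GD step by a centered vector $u$. Each residual is at most $\max_j|\langle\xi_i,h_j\rangle|$ in magnitude, so
$$\mathbb E\|u\|_{(p)}^2\le\mathbb E\|u\|_2^2\le\mu^2Sk\Lambda V.$$
Lemma A.4 and the bound on $\mu$ give $\mathbb EV^+\le(1-\mu\lambda/2)V$.

Thus $(1-\mu\lambda/2)^{-t}V_t$, stopped when $D$ first exceeds $\kappa\rho$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta'$ it never exceeds $V_0/\delta'<\kappa^2\rho^2$. On this event it is never stopped. ∎

## D Proof of Theorem 2.3

In our example, most samples of cell $j$ have a tiny coordinate $u_j$, so tilting piece $j$ along $u_j$ costs little. A few samples taken from neighboring cells then hold the tilt in place.

**Step 1: construction.** Put $W=\pi^{1+1/\zeta}$, $r=\rho_1<10^{-3}$ and $c_0=10^{-3}$. Write $x=(p,u)\in\mathbb R^k\times\mathbb R^k$, and let $y=\max_jp_j$.

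Draw $(P,U)$ uniformly from $[-1,1]^{2k}$, and independently choose one of the components below. Set $x=(P,U)$, except for the listed coordinates.

- *Core $j$*, for $j<k$, has probability $\pi$. Here $p_j=3+P_j$ and $u_j=c_0\pi^{1/(2\zeta)}U_j$.
- *Edge $(j,l)$*, for distinct $j,l<k$, has probability $W/(k-2)$. Here
$$p_j=3+P_j,\quad u_j=2+U_j,\quad u_l=-2+U_l,\quad p_l=p_j+r(u_j+c_0P_l).$$
- The *background* has the remaining probability, which is at least $1/2$. Here $p_k=3+P_k$.

The true maximizer is $j$ on core $j$, $l$ on edge $(j,l)$, and $k$ on the background. So (1) holds. Each component is an affine image of $(P,U)$ with bounded operator norm and bounded shift, which gives Assumption 1.1.

**Step 2: anti-concentration.** Fix a unit vector $v$. On each component, $\langle v,x\rangle$ equals $\langle\tilde v,(P,U)\rangle$ plus a constant, for some $\tilde v$. Call the component *thin* if $\|\tilde v\|_2\le1/10$. The background is never thin.

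If core $j$ is thin, then $v_{u_j}^2\ge0.99$. So at most one core is thin, and it has $\|\tilde v\|_2\ge c_0\pi^{1/(2\zeta)}$.

On edge $(j,l)$ we have $\tilde v_{p_l}=c_0rv_{p_l}$. The other entries of $\tilde v$ are those of $v-v_{p_l}(e_{p_l}-e_{p_j}-re_{u_j})$. If the edge is thin, then $|v_{p_l}|>0.63$ and $|v_{p_j}|>0.53$. At most three entries of $v$ exceed $1/2$ in magnitude, so at most six edges are thin. Each of them has $\|\tilde v\|_2\ge c_0r/2$ and probability at most $3W/k=3r^{2\zeta}$.

For $t\le1$, Lemma A.1 now gives
$$\mathbb P(|\langle v,x\rangle+b|\le t)\le20t+\pi\Big(1\wedge\frac{2t}{c_0\pi^{1/(2\zeta)}}\Big)+18r^{2\zeta}\Big(1\wedge\frac{4t}{c_0r}\Big)\le\Big(20+\frac{74}{c_0}\Big)t^{2\zeta}.$$
Hence the distribution is admissible.

**Step 3: a norm inequality.** Chernoff's bound and covariance concentration [16, Theorem 4.6.1] give the following with probability at least $1-\delta$, for all $j<k$.

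- Core $j$ has between $\pi n/2$ and $2\pi n$ samples. Over these samples, the average of $[P;U;1][P;U;1]^\top$ is at least $\mathrm{Id}/6$.
- The edges $(j,\cdot)$ together have between $Wn/2$ and $2Wn$ samples.
- The vectors $\xi_i$ of the background span $\mathbb R^{2k+1}$.

For $j<k$, let $I_j$ consist of the samples from core $j$ and from the edges $(j,\cdot)$. Let $I_k$ consist of the background samples. Define
$$F_j(\beta_j)=\frac1n\sum_{i\in I_j}(\langle\xi_i,\beta_j\rangle-y_i)^2,\qquad|g|_j^2=\frac1{nW}\sum_{i\in I_j}\langle\xi_i,g\rangle^2.$$
We claim that, for $j<k$,
$$\max_{i\in[n]}|\langle\xi_i,g\rangle|\le25|g|_j,\qquad\|g\|_2\le8|g|_j.\tag{4}$$

Normalize $|g|_j=1$. On core $j$, write $\langle\xi,g\rangle=\langle\tilde g,[P;U;1]\rangle$. The vector $\tilde g$ arises from $g$ by scaling its $u_j$ entry and adding $3g_{p_j}$ to its offset. The core samples give $\frac{\pi}{12}\|\tilde g\|_2^2\le W$, so $\|\tilde g\|_2\le1/k$.

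All coordinates of $x$, and also $p_j-3$, are at most 5 in magnitude. Hence every sample satisfies
$$|\langle\xi,g\rangle-g_{u_j}u_j|\le5\sqrt{2k}/k\le5.$$
On the edges $(j,\cdot)$ we have $u_j\ge1$, so these samples give $|g_{u_j}|\le5+\sqrt2$. Finally, $|u_j|\le3$ always, and $\|g\|_2\le|g_{u_j}|+4\|\tilde g\|_2$. This proves (4).

**Step 4: parts (a) and (b).** Let $\beta_j^0=\beta_j^\star+re_{u_j}$ for $j<k$, and let $\beta_k^0=\beta_k^\star$. Under $\beta^0$, piece $j$ exceeds piece $l$ on edge $(j,l)$ by $-r(u_l+c_0P_l)>r/2$. In all other comparisons on $I_j$, piece $j$ wins by at least $1-2r$. Therefore, on the open set
$$\mathcal R=\{\beta:|\langle\xi_i,\beta_j-\beta_j^0\rangle|<r/4\ \text{ for all }i,j\},$$
the samples are partitioned as $(I_j)_j$, and $\ell=\frac12\sum_jF_j$.

The residuals of $\beta^0$ are at most $c_0r\pi^{1/(2\zeta)}$ on cores and $c_0r$ on edges, and they vanish on the background. So $F_j(\beta_j^0)\le4c_0^2r^2W$.

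Let $\mathcal K=\{\beta:F_j(\beta_j)\le F_j(\beta_j^0)\text{ for all }j\}$. Every $\beta\in\mathcal K$ has $\beta_k=\beta_k^\star$, and $|\beta_j-\beta_j^0|_j\le4c_0r$ for $j<k$. By (4),
$$|\langle\xi_i,\beta_j-\beta_j^0\rangle|\le r/10,\qquad\|\beta_j-\beta_j^0\|_2\le r/30.\tag{5}$$
Thus $\mathcal K\subset\mathcal R$.

From a point of $\mathcal K$, neither an AM step nor a GD step with $\mu\le2/\Lambda$ increases any $F_j$. So $\mathcal K$ is invariant, and (5) proves (a). The unique minimizer $\bar\beta$ of the strictly convex function $\sum_jF_j$ lies in $\mathcal K$. This proves (b).

**Step 5: part (c).** We use an exponential drift argument in the style of Hajek [5]. Let $S=51k$, so that $\|\xi_i\|_2^2\le S$ and $\mu S\le1/4$. By (5), the ball $\operatorname{dist}(\beta,\bar\beta)\le r/(10\sqrt S)$ lies in $\mathcal R$ and is at distance at least $r/2$ from $\beta^\star$. Block $k$ does not move while the iterates remain in this ball.

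Fix $j<k$ and put $g=\beta_j-\bar\beta_j$. Draw a uniform index $i$. If $i\in I_j$, let $a=\langle\xi_i,g\rangle$ and $e=\langle\xi_i,\bar\beta_j\rangle-y_i$. Otherwise let $a=e=0$.

In the ball, $|a|\le r/10$ and $|a+e|\le r/4$. The normal equations give $\mathbb E[ae]=0$. We also have $\mathbb Ee^2\le Wr^2$, and (4) gives $\mathbb Ea^2\ge W\|g\|_2^2/64$.

A single-sample step multiplies $\Phi=\exp(\|g\|_2^2/(\mu r^2))$ by $\exp(Y)$, where
$$r^2Y=-2a(a+e)+\mu\|\xi_i\|_2^2(a+e)^2.$$
Here $|Y|\le1$ and $r^2Y^2\le a^2/2+\mu S(a+e)^2$. Hence
$$\mathbb E\exp(Y)-1\le\mathbb E[Y+Y^2]\le\frac{2\mu S\,\mathbb Ee^2-\mathbb Ea^2}{r^2}\le W\Big(2\mu S-\frac{\|g\|_2^2}{64r^2}\Big).$$
The right side is nonpositive when $\Phi\ge\exp(128S)$. So in all cases $\mathbb E\Phi^+\le\Phi+\exp(128S+1)$.

A mini-batch step is an average of single-sample steps, and $\Phi$ is convex in $g$. The same bound therefore holds for every batch size. By optional stopping and Markov's inequality, the iterates leave the ball by time $T$ with probability at most
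$$k\big(1+T\exp(128S+1)\big)\exp\Big(-\frac1{100\mu S}\Big)\le T\exp\Big(-\frac{c}{\mu k}\Big).\qquad∎$$

## E Proof of Theorem 3.1

By Assumption 1.1 and a union bound, with probability at least $1-\delta/4$ we have $|\langle\xi_i,\beta_j^0-\beta_j^\star\rangle|\le\vartheta/2$ for all $i$ and $j$. On this event, every sample in $\mathcal I_j$ belongs to the true cell $j$.

Conversely, $\mathcal I_j$ then contains every sample with $\langle\xi_i,\beta_j^\star-\beta_l^\star\rangle>2\vartheta$ for all $l\ne j$. A sample has this property with probability at least
$$\pi-k(4\gamma\vartheta^2/\kappa^2)^\zeta=\pi/2.$$
By Chernoff's bound and Lemma B.2, outside a further event of probability $\delta/2$, every design matrix $\Xi_j$ with rows $\xi_i^\top$, $i\in\mathcal I_j$, satisfies $\Xi_j^\top\Xi_j\succeq n\lambda\,\mathrm{Id}$.

Finally, $\hat\beta_j-\beta_j^\star=(\Xi_j^\top\Xi_j)^{-1}\Xi_j^\top z_{\mathcal I_j}$, and $\mathcal I_j$ does not depend on the noise. Lemma A.3 and a union bound over $j$ finish the proof. ∎

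## F Proofs of Theorem 3.3 and Corollary 3.4

The secret is placed in a perturbation of size about $r$ of the slopes. On each informative sample, a small random group of pieces is tied to within about $r$. The reduction knows the maximum value, but not which piece attains it. A given pair of pieces is tied with probability about $\pi/k$, which anti-concentration permits once $r^{2\zeta}\gtrsim\pi/k$.

### F.1 Construction

For large $N$, put $m=2N^2+1$. Let $k$ be a fixed integer power of $m$ with $k\ge m^{11}$ and $k^\epsilon\ge m^{9/\zeta}$. Let $r=m^{8/\zeta}\rho_2$. Then
$$r^{2\zeta}=m^{16}\pi/k,\qquad rm^2\le m^{9/\zeta}\rho_2\le\min(k^\epsilon\rho_2,\,1/4).\tag{6}$$
A smoothing level $\tau\in[e^{-N},1/k]$ will be chosen in Section F.3.

**Parameters.** A covariate consists of $k$ blocks, each a matrix indexed by $\{0,\dots,N\}^2$. Thus $d=k(N+1)^2\le k^2$. Let $E=e_0e_0^\top$, and let $R$ be the linear map that multiplies the $(0,0)$ entry of a matrix by $r$.

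For a secret $s$, put $\bar s=[1;s]$, so that $\|\bar s\|_1\le m$. Define
$$\Theta=E+r(\bar s\bar s^\top-E),\qquad\text{so that}\quad R\Theta=r\bar s\bar s^\top.$$
The slope $\theta_j^\star$ is supported on block $j$. There it equals $\Theta$ if $j<k$, and $E$ if $j=k$. The initial estimate has $E$ in place of $\Theta$. Since $\|\Theta-E\|_F\le rm^2$, (6) gives the required norms and initial radius.

**Layers.** Draw $w'=(w_1,\dots,w_N)$ uniformly from $[0,1)^N$, and set
$$l_\star=\lceil\langle w',s\rangle\rceil,\qquad w_0=l_\star-\langle w',s\rangle\in[0,1).$$
The integer $l_\star$ belongs to $\mathcal L=\{-N^2,\dots,N^2\}$, which has $m$ elements. For $l\in\mathcal L$, let
$$w^l=[w_0-l;w'],\qquad M_l=w^l(w^l)^\top+w^lg_l^\top+g_l'(w^l)^\top.$$
The entries of all $g_l$ and $g_l'$ are independent and uniform on $[-\frac1{4m},\frac1{4m}]$. Then $\|w^l\|_2\le m$ and $\|M_l\|_F\le2m^2$. Since $|\langle g_l+g_l',\bar s\rangle|\le1/2$,
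$$\bar s^\top M_l\bar s=(l_\star-l)\big(l_\star-l+\langle g_l+g_l',\bar s\rangle\big)\ge0,\tag{7}$$
with equality when $l=l_\star$.

**Covariates.** Start from blocks $X_1,\dots,X_k$ with independent entries uniform on $[-1,1]$, and choose one of two modes.

- The *hidden mode* has probability $2(k-1)\pi\le1/2$. Draw $y_0$ uniformly from $[3,4]$. Draw a uniform injection $j:\mathcal L\to[k-1]$, with image $J$. For each $l$, replace $X_{j(l)}$ by $y_0E-m^{-3}RM_l$.
- Otherwise we are in the *background mode*. Add $4E$ to $X_k$, and let $y_0$ be its resulting $(0,0)$ entry.

Call the result $x^\circ$, and let $x=x^\circ+\tau G$ with $G$ an independent standard Gaussian vector.

Let $f(x)=\max_j\langle\theta_j^\star,x\rangle$. At $x^\circ$, a piece with an unmodified block has value at most $1+rm^2\le2$. In the hidden mode, piece $j(l)$ has value $y_0-rm^{-3}\bar s^\top M_l\bar s$. By (7), in both modes,
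$$f(x^\circ)=y_0.\tag{8}$$

By Chebyshev's inequality, with probability at least $1-16k\tau^2\ge1/2$, all of the perturbations $\tau\langle\theta_j^\star,G\rangle$ are smaller than $1/2$ in magnitude. On this event, the maximizer at $x$ is $k$ exactly in the background mode. The first $k-1$ blocks are exchangeable. Hence every cell has probability at least $\pi$, and (1) holds.

### F.2 Admissibility

Fix a unit vector $v$ with blocks $V_1,\dots,V_k$. With $p=m/(k-1)$, every set $\mathcal T$ satisfies $\mathbb P(\mathcal T\subset J)\le p^{|\mathcal T|}$.

**Sub-Gaussianity.** The unmodified blocks, the background shift and $\tau G$ contribute a bounded $\psi_2$ norm. The matrices $m^{-3}RM_l$ have total Euclidean norm at most 2.

It remains to control $Z=\sum_{j\in J}a_j$, where $a_j=|(V_j)_{00}|$. For $u\ge0$, expanding the product and using Hoeffding's lemma gives
$$\mathbb Ee^{uZ}\le\prod_j\big(1+p(e^{ua_j}-1)\big)\le\exp\big(up\sqrt k+u^2/8\big).$$
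Since $p\sqrt k\le1$, Assumption 1.1 holds with an absolute constant.

**A density bound.** For a matrix $Q$, let $\Delta(Q)$ be the maximum of $|u_i-s_iu_0|$ over $i\in[N]$ and over all rows and columns $u$ of $Q$. Applying this definition twice bounds every entry of $Q$ by $N^2|Q_{00}|+(N+1)\Delta(Q)$ in magnitude. Thus
$$\|Q\|_F\le m^2\big(|Q_{00}|+\Delta(Q)\big).\tag{9}$$

Condition on the hidden mode and on the injection. Put
$$Q_l=RV_{j(l)},\qquad\Gamma=\max_l\big(\|Q_lw^l\|_\infty\vee\|Q_l^\top w^l\|_\infty\big).$$
For any vector $u$,
$$\langle u,w^l\rangle=(l_\star-l)u_0+\sum_{i=1}^Nw_i(u_i-s_iu_0).$$
Take the row or column attaining $\Delta(Q_l)$, and use a union bound over the $m$ values of $l_\star$. This gives
$$\mathbb P(\Gamma\le t)\le2mt/\Delta(Q_l).\tag{10}$$
Taking row 0 instead gives
$$\Gamma\ge|(Q_l)_{00}|-N\Delta(Q_l)\qquad\text{whenever }l\ne l_\star.\tag{11}$$

Given $w'$, the variable $\langle v,x\rangle$ is affine in the independent entries of the $g_l$ and $g_l'$. Its largest coefficient has magnitude $m^{-3}\Gamma$. So its conditional density is at most $2m^4/\Gamma$, and also at most $1/\tau$. If $\mathbb P(\Gamma\le t)\le Kt$ for all $t$, then averaging over $w'$ bounds the density of $\langle v,x\rangle$ by
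$$\mathbb E\Big[\frac1\tau\wedge\frac{2m^4}\Gamma\Big]\le1+\int_1^{1/\tau}\frac{2m^4K}u\,du\le1+m^5K.\tag{12}$$

**Anti-concentration.** If $v$ has norm at least $1/2$ on the unmodified blocks, then Lemma A.1 bounds the conditional density by 2. The same bound holds in the background mode.

Otherwise, $J$ must meet the set $H=\{j:\|V_j\|_F\ge1/(4m)\}$, which has at most $16m^2$ elements. There are two cases.

*Case 1: $J\cap H=\{j(l)\}$.* This has probability at most $32m^3/k$. Here $\|V_{j(l)}\|_F^2\ge1-\frac14-\frac1{16}$.

If $|(V_{j(l)})_{00}|\ge1/2$, the coefficient of $y_0$ has magnitude at least $1/4$. The density is then at most 4.

If not, then $\|Q_l\|_F\ge1/2$ and $|(Q_l)_{00}|\le r/2$. By (6) and (9), $\Delta(Q_l)\ge1/(4m^2)$. By (10) and (12), the density is at most $9m^8$.

*Case 2: $|J\cap H|\ge2$.* Including the choice of the hidden mode, this has probability at most
$$2k\pi\cdot\tfrac12(32m^3/k)^2=1024m^6\pi/k.$$
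Choose two labels $l$ with $j(l)\in H$. Both have $\|Q_l\|_F\ge r/(4m)$, so (9) gives $|(Q_l)_{00}|+\Delta(Q_l)\ge r/(4m^3)$.

If either has $\Delta(Q_l)\ge r/(16m^4)$, then (10) allows $K=32m^5/r$. If neither does, apply (11) to a chosen label that differs from $l_\star$. This gives $\Gamma\ge r/(8m^3)$ surely, so the same $K$ is valid. By (12), the density is at most $33m^{10}/r$.

Combining the cases and using (6), we obtain for $t\le1$
$$\mathbb P(|\langle v,x\rangle+b|\le t)\le4t+\frac{576m^{11}}k\,t+\frac{1024m^6\pi}k\Big(1\wedge\frac{66m^{10}t}r\Big)\le10^5\,t^{2\zeta}.$$
The distribution is therefore admissible.

### F.3 Reduction

Suppose that an algorithm as in Theorem 3.3 exists, with time and sample size at most $T=\operatorname{poly}(k)$. Choose $\tau=\sigma/(100kT)$ and a prime $q$ with $100T/\tau\le q\le\operatorname{poly}(N)$. For large $N$, we have $\tau\ge e^{-N}$.

Given an LWE sample $(a,b)$ with $a\in\{0,\dots,q-1\}^N$, draw $\nu$ uniformly from $[0,1)^N$ and set
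$$w'=(a+\nu)/q,\qquad\tilde w_0=(-b/q)\bmod1.$$
The vector $w'$ is exactly uniform on $[0,1)^N$. Run the covariate construction with $\tilde w_0$ in place of $w_0$, obtaining $\tilde x^\circ$. Output the regression sample
$$(\tilde x^\circ+\tau G,\ y_0+z),\qquad z\sim N(0,\sigma^2).$$
Neither this procedure nor the initial estimate uses $s$.

We compare this output with a true sample built from the same randomness. Modulo 1,
$$\tilde w_0-w_0\equiv(\langle\nu,s\rangle-e)/q,$$
and the right side has magnitude at most $m/q$. Since $s\ne0$, the variable $w_0$ is uniform on $[0,1)$. So $|\tilde w_0-w_0|\le m/q$, except with probability $2m/q$. In that case each $M_l$ changes by at most $4m^2/q$ in Frobenius norm, and $\|\tilde x^\circ-x^\circ\|_2\le4/q$.

By (8), we also have $\mathbb E_G|f(x)-y_0|\le2\tau\sqrt k$. Two Gaussians with common covariance $\varsigma^2\mathrm{Id}$ and means at distance $h$ are within $h/(2\varsigma)$ in total variation. Hence $T$ simulated samples and $T$ true samples are within total variation
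$$T\Big(\frac{2m}q+\frac2{q\tau}+\frac{\tau\sqrt k}\sigma\Big)\le0.05.$$
The algorithm reads only polynomially many bits, so sampling to polynomial precision adds a negligible error. It therefore succeeds on the simulated data with probability greater than $1/2$.

On success, the estimate of $\theta_1^\star$ is the only output slope whose $(0,0)$ entry in block 1 exceeds $1/2$. Its $(0,i)$ entry is within $\rho_2<r/2$ of $rs_i$. Dividing by $r$ and rounding recovers $s$. This contradicts Assumption 3.2 and proves Theorem 3.3. ∎

**Proof of Corollary 3.4.** Use the same reduction. The true projector maps the known vector $\theta_1^0$, which equals $E$ in block 1, to $\theta_1^\star/\|\Theta\|_F^2$. Here $1\le\|\Theta\|_F^2\le17/16$. Apply the estimated projector to $\theta_1^0$, and divide the $(0,i)$ entry of block 1 by its $(0,0)$ entry. The ratio is within $2\rho_2<r/2$ of $rs_i$, which again reveals $s$. ∎
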